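# Byte Pair Encoding Is a Tight 1/2-Approximation for Merge Budgets from 16n(n+1) to o(n³)

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) builds a vocabulary with $m$ greedy merges. When pairs are ranked by non-overlapping counts and the alphabet is unrestricted, its worst-case approximation ratio is known to be $(1-e^{-2})/2\approx0.432$. We study the same algorithm when the budget is large relative to the alphabet size $n$. Delimiters, if present, are neither merged nor counted in $n$.

We prove that if $m\ge16n(n+1)$, then BPE collects at least half of the optimal utility on every input. The constant $1/2$ is asymptotically tight as long as $m=o(n^3)$. For blocks of at most four letters, $m\ge2n^2$ suffices, and the coefficient $2$ cannot be lowered.

For every integer $d\ge3$ we also prove the guarantee $d/(d+2)-48n^d/m$. When $d$ is fixed, $n\to\infty$ and $n^d\ll m\ll n^{d+1}$, inputs with delimiters show that $d/(d+2)$ is within $O(d^{-3/2})$ of the true ratio. It is within $O(d^{-3})$ if $d+1$ is a power of two.

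# Chapter 1. Introduction

## 1.1 Motivation

BPE began as a compression method [7] and is now a standard way to train tokenizers [8]. It repeatedly replaces a most frequent pair of adjacent symbols by a new symbol. Its weakness is that one greedy replacement can block two replacements of an optimal solution.

The thesis [1] used this weakness to show that BPE can be held to $1/2+\varepsilon$ of the optimum, and conjectured that $1/2$ is the worst case. Without further assumptions the conjecture is false: the worst case is $(1-e^{-2})/2$ [2, 3]. However, the instances that approach this value need a new pair of original letters for almost every step. Tokenizers are often trained with more merges than there are letter pairs.

We show that the conjecture holds once the budget exceeds a constant multiple of the number of letter pairs. From then on, most greedy steps involve a longer token, and such steps do less damage. We also describe how the ratio continues to rise at higher powers of $n$.

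## 1.2 Preliminaries

Let $\Sigma$ be an alphabet of $n\ge2$ letters. An input $S$ is a finite list of nonempty words over $\Sigma$, called *blocks*, with $|S|$ letters in total. Delimiters between blocks are not letters, and no merge crosses them. An ordinary string is an input with one block.

**Definition 1.1 (Tokens and cuts).** A tokenization partitions each block into intervals called *tokens*, each carrying a symbol. The boundaries of tokens, including the ends of blocks, are *cuts*. An occurrence of a *pair* consists of two adjacent tokens. The *length* of a token or pair is the number of letters it covers.

## 1.3 Problem Definition

**Definition 1.2 (Merge step).** A merge step chooses a pair of symbols, scans each block from left to right, and replaces non-overlapping occurrences of the pair by a fresh symbol. Its *utility* is the number of replacements.

**The BPE algorithm.** Starting from single letters, BPE always takes a step of maximum utility. All our results hold for every tie-breaking rule. If no pair remains, further steps are empty.

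*Time $t$* is the moment after $t$ steps. Let $U_t$ be the total utility at time $t$, and let $f_t=U_{t+1}-U_t$. We let the run continue past the budget, so that $f_m$ is defined.

A *letter step* merges a pair of single letters. Let $r_t$ be the number of letter steps up to time $t$, and $W_t$ their total utility. A merged pair never occurs again, so $r_t\le n^2$.

**BPE and OPT.** Write $\mathrm{BPE}(S,m)=U_m$, and let $\mathrm{OPT}(S,m)$ be the largest total utility of at most $m$ merge steps. Let $\mathrm{OPT}^*(S,m)\ge\mathrm{OPT}(S,m)$ be the optimum when each step may replace any set of disjoint occurrences of its pair [2]. We prove guarantees against $\mathrm{OPT}^*$ and construct hard instances against $\mathrm{OPT}$, so every result holds for both optima.

**Objective.** We study
$$\rho(n,m)=\inf\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)},$$
where the infimum ranges over tie-breaking rules and over inputs on at most $n$ letters with positive optimum.

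We use three known facts [3, Lemmas 1, 2 and 5]. See also [6] for the third.

**Lemma 1.3.**

(a) At time $t$, a pair has at most $f_t$ disjoint occurrences. It has at most $f_t$ occurrences in all if its two symbols differ, and at most $2f_t$ otherwise.

(b) $f_0\ge f_1\ge f_2\ge\cdots$.

(c) *(Isolation.)* If two intervals spell the same word and all four of their ends are cuts at time $t$, then they carry the same tokens at time $t$.

*Proof.* (a) Occurrences can overlap only within a run of equal symbols. A run of $\ell$ symbols has $\ell-1$ occurrences. At most $\lfloor\ell/2\rfloor$ of them are disjoint, and the scan replaces that many.

(b) A pair of old symbols can only lose occurrences. Disjoint occurrences of a pair containing the new symbol use different copies of that symbol, and there are $f_t$ copies.

(c) No replacement has crossed any of the four ends. Hence each scan has acted on either interval as it would on the word alone. ∎

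## 1.4 Related Work

Zouhar et al. [5] formulated BPE training as an optimization problem. Kozma and Voderholzer [2] proved the guarantee $1/3$, and the extended version of their paper gives instances with ratios tending to $1/2$ and to $(1-e^{-2})/2$. The thesis [1] proves the upper bound $1/2+\varepsilon$, and the guarantee $(1-e^{-2})/2$ for blocks of length four.

Baliga, Xie and Byju [3] settled the unrestricted problem through the inequality
$$\mathrm{OPT}^*(S,m)\le2U_t+mf_t\qquad(t\ge0).\tag{1}$$
They showed that the worst ratio at budget $m$ is $(1-e^{-2})/2+\Theta(m^{-1/2})$, with hard instances on $\Theta(\sqrt m)$ letters. They leave open how close to that constant BPE can be pushed at large byte-level budgets.

The closest result for small alphabets is [4, Theorem 5(b)], by the same authors. It implies the guarantee $(d-1)/(d+1)-O(n^d/m)$ for each $d\ge2$, which approaches $1/2$ only when $m\gg n^3$. That paper also shows that the loss has order $1/\log m$ on a fixed alphabet. For a different algorithm, GreedTok, it places the ratio between $1/2-1/(6e)$ and $1/2$ when $m=n^\gamma$ with $2<\gamma<3$.

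Our lower bounds use two ideas from this literature. One is to certify that $f_t$ is large by finding the same greedy pair inside many copies of an optimal token [3]. The other is to track pair occurrences, of which one replacement destroys at most three [2]. The main new ingredient is a certificate made of two pairs that must be destroyed separately.

## 1.5 Main Results

**Upper bound.** For $n^2/4\le m=o(n^3)$, BPE can be held to $1/2+o(1)$ on a string without delimiters (Theorem 2.1). For fixed $\delta\in(0,1)$, large $n$ and $\delta n^2\le m\le(2-\delta)n^2$, it can fall strictly below $1/2$ on blocks of length four (Theorem 2.2).

**Lower bound.** Our main result is that BPE achieves at least $1/2$ on every input when $m\ge16n(n+1)$ (Theorem 3.8). For blocks of length at most four, $m\ge2n^2$ is enough (Theorem 3.9). For $n=256$, we obtain $0.445$ at $m=100{,}000$ and $0.462$ at $m=200{,}000$ on every input (Proposition 3.10).

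**Larger budgets.** Chapter 4 treats higher powers of $n$. The table gives bounds on $\rho(n,m)$ up to $o(1)$ as $n\to\infty$, with $d\ge3$ fixed.

| Budget | Previous guarantee | New guarantee | Upper bound |
|---|---|---|---|
| $16n(n+1)\le m\ll n^3$ | $0.432$ | $1/2$ | $1/2$ |
| $n^3\ll m\ll n^4$ | $1/2$ | $3/5$ | $2/3$ |
| $n^7\ll m\ll n^8$ | $3/4$ | $7/9$ | $11/14$ |
| $n^d\ll m\ll n^{d+1}$ | $\frac{d-1}{d+1}$ | $\frac d{d+2}$ | $\frac d{d+2}+6d^{-3/2}$ |

The upper bounds in the last three rows use inputs with many blocks.

# Chapter 2. Upper Bounds on the BPE Approximation Factor

## 2.1 Subcubic Budgets

Our first instance is a delimiter-free version of the middle-pair constructions in [1, 2].

**Theorem 2.1.** Let $n\ge4$, $M=\lfloor n/4\rfloor$ and $m\ge n^2/4$. There is a single string on at most $n$ letters for which
$$\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}\le\frac12+\frac m{4M^3}.$$

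*Proof.*

**Construction.** Take letters $a_i,c_i$ for $1\le i\le M$ and $b_j$ for $1\le j\le2M$. There are $K=2M^2$ triples $a_ib_jc_i$. Follow an Euler circuit of the complete directed graph with loops on these triples, and concatenate the $K^2+1$ triples visited. Each ordered pair of triples is then consecutive exactly once.

**Behavior of BPE.** Each pair $c_ia_{i'}$ occurs $2K$ times, and these occurrences are all disjoint. Every other letter pair occurs at most $K+1<2K$ times. A pair formed by some $b_j$ and a merged token $[c_ia_{i'}]$ occurs $2M<2K$ times.

Thus the first $M^2$ steps merge the pairs $c_ia_{i'}$, with total utility $K^2$. After that no pair occurs more than $2M$ times. Lemma 1.3(b) gives $\mathrm{BPE}\le K^2+2Mm$.

**Behavior of the Optimal Solution.** Two steps turn all copies of a triple into tokens. Since $2K\le m$, we have $\mathrm{OPT}\ge2K^2$.

**Approximation Ratio.** The ratio is at most $1/2+Mm/K^2=1/2+m/(4M^3)$. ∎

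## 2.2 Budgets Below 2n²

The next instance uses geometrically decreasing rounds, as in [2, 3]. In addition, it lets the optimum spend its spare steps on whole blocks.

**Theorem 2.2.** Fix $\delta\in(0,1)$. For all sufficiently large $n$ and all $m$ with $\delta n^2\le m\le(2-\delta)n^2$, some input of length-4 blocks on $n$ letters has $\mathrm{BPE}(S,m)<\frac12\mathrm{OPT}(S,m)$.

*Proof.*

**Construction.** Use $h=\lfloor\delta n/10\rfloor$ outer letters and $N=n-h$ inner letters, and identify the inner letters with $\mathbb Z_N$. Put $y=h^{N+1}$ and $R=\lceil m/(Nh)\rceil$. Define the integers
$$w_r=y\quad(1\le r\le R),\qquad w_r=\frac{2y}h\Big(1+\frac2h\Big)^{N-r}\quad(R<r\le N).$$
Both $R$ and $(1+2/h)^N\le e^{2N/h}$ are bounded in terms of $\delta$. Hence, for large $n$,
$$w_r\le y<hw_r\qquad\text{and}\qquad\sum_{r'\ge r}w_{r'}<hw_r.\tag{2}$$
Indeed, the sum is less than $(1+h/2)w_r$ if $r>R$, and at most $(R+e^{2N/h})y$ if $r\le R$.

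For each outer letter $p$, inner letter $a$ and index $r$, include $w_r$ copies of the block $p\,a\,(a+r)\,p$.

**Behavior of BPE.** Suppose that only middle pairs have been merged so far. Let $r$ be the least index with an unmerged middle pair. That pair has utility $hw_r$. A letter pair containing an outer letter has utility at most $\sum_{r'\ge r}w_{r'}$, and a pair containing a merged token has utility at most $y$. By (2), the next step again merges a middle pair.

After all $N^2$ middle pairs are merged, every step has utility at most $y$. If the input has $T$ blocks, then
$$\mathrm{BPE}\le T+y\max(0,m-N^2).$$

**Behavior of the Optimal Solution.** Merge the $2Nh$ letter pairs containing an outer letter, for utility $2T$. There are $RNh\ge m$ distinct blocks with $r\le R$, so each remaining step can complete one of them. Thus $\mathrm{OPT}\ge2T+(m-2Nh)y$.

**Approximation Ratio.** We obtain
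$$\mathrm{OPT}-2\,\mathrm{BPE}\ge y\min\big(m-2Nh,\ 2N(N-h)-m\big).$$
This is positive, because $2Nh\le\delta n^2/5$ and $2N(N-h)\ge(2-3\delta/5)n^2$. ∎

# Chapter 3. Lower Bound on the BPE Approximation Factor

Fix an input, a budget $m$ and a solution of utility $\mathrm{OPT}^*$. Put $Q=n(n+1)$.

We view each replacement of this solution as a *node*. A node covers an interval of the input. Its *children* are the two tokens it joins, and its *split* is the boundary between them. Its *label* is the step that made it.

The nodes form a forest whose leaves are the letters and whose roots are the $|S|-\mathrm{OPT}^*$ final tokens. There are at most $m$ labels. Nodes with the same label are disjoint, spell the same word, and have their split at the same offset.

We first use this forest to mark some cuts of BPE at a time $s$. We then choose $s$ among the first $4Q$ steps so that few letter steps follow it. Finally, the surviving marks give a recurrence for the latter steps.

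## 3.1 Marking the Cuts

Fix a time $s$. Until Lemma 3.4 is proved, tokens and cuts are those of BPE at time $s$.

Give a letter *weight* $1$ if it is a token by itself, $0$ if it is the first or last letter of a longer token, and $-1$ otherwise. Equivalently, its weight is the number of cuts adjacent to it, minus one. Write $w(J)$ for the total weight of an interval $J$. A node is *active* if both of its children have positive weight.

**Lemma 3.1.** There are at least $\mathrm{OPT}^*-2U_s$ active nodes.

*Proof.* We claim that the subtree of any node or leaf $v$ contains at least $w(v)-1$ active nodes. This is clear for a leaf. Let $v$ have children $v_1,v_2$. If $v$ is active, induction gives at least
$$(w(v_1)-1)+(w(v_2)-1)+1=w(v)-1.$$
Otherwise one child has weight at most $0$. The other then has weight at least $w(v)$, and its subtree suffices.

A token of length $\ell$ has weight $2-\ell$, so the input has weight $2(|S|-U_s)-|S|=|S|-2U_s$. Summing the claim over the $|S|-\mathrm{OPT}^*$ roots proves the lemma. ∎

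When two intervals spell the same word, we identify their positions. A *common cut* is a boundary, possibly an end, that is a cut in both intervals.

**Lemma 3.2.** Suppose $J$ and $J'$ spell the same word and both have positive weight. Then they have a common cut other than the right end, and a common cut other than the left end.

*Proof.* For a boundary $g$, let $e(g)$ be the number of the two intervals in which $g$ is a cut, minus one. Thus $e(g)=1$ at common cuts and $e(g)\le0$ elsewhere. We have
$$2\le w(J)+w(J')=e(\text{left end})+e(\text{right end})+2\sum_{g\text{ interior}}e(g).$$
So either some interior boundary is a common cut, or both ends are. ∎

Call an active node *raw* if the two letters next to its split are both single-letter tokens. These two tokens form its *core*.

For any other active node, let $B$ be a token of length at least two that contains a letter next to the split. Take the left one if there is a choice. The *core* is then $A,B,C$, where $A$ and $C$ are the tokens before and after $B$.

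**Lemma 3.3.** The core of an active node exists and lies inside the node. Active nodes with the same label have the same core, at the same offset.

*Proof.* Let $v,v'$ be active nodes with the same label, possibly equal. Apply Lemma 3.2 to their left children and to their right children. This gives a common cut strictly to the left of the split and another strictly to the right, both within the nodes.

By isolation, the tokens containing the two letters next to the split lie inside the nodes and agree. This settles the raw case. In the other case it shows that $B$ agrees.

If $B$ starts at the split, then $A$ contains the letter just left of the split, and we have already treated it. Otherwise, let $J$ be the part of the left child before $B$. Letters of $B$ have weight at most $0$, so $J$ has positive weight in both nodes. In particular, $J$ is nonempty. Its right end is a common cut, and Lemma 3.2 supplies another one. By isolation, $A$ lies in $J$ and agrees in the two nodes. The argument for $C$ is symmetric. ∎

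Each active node *marks* the cuts interior to its core. A raw node places one mark, which we also call *raw*. Any other active node marks the two ends of $B$.

**Lemma 3.4.** No cut is marked by two nodes.

*Proof.* A raw mark lies between two single-letter tokens, while every other mark touches a longer token. Different raw nodes have different splits.

Suppose that distinct nodes $v,v'$ with cores $A,B,C$ and $A',B',C'$ share a mark. Then $B$ is one of $A',B',C'$. The nodes overlap, so we may assume that $v'$ lies in a child of $v$. Say this is the left child; the other case is symmetric.

The tokens $A',B',C'$ all lie to the left of the split of $v$, and $B$ contains a letter next to that split. Hence $B=C'$, and $v'$ ends where $C'$ ends. The right child of $v'$ is therefore contained in $B'C'$. Both of these tokens have length at least two, so that child has weight at most $0$. This contradicts the activity of $v'$. ∎

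We now let BPE continue, keeping the marks and the intervals of the cores fixed. A mark is *live* if it is still a cut and the two current tokens beside it lie inside its core. Since tokens only grow, a dead mark stays dead.

For $t\ge s$, let $L_t$ be the number of live marks and $R_t$ the number of live raw marks. Every active node contributes exactly $2$ to $L_s+R_s$. By Lemma 3.1,
$$2\,\mathrm{OPT}^*-4U_s\le L_s+R_s.\tag{3}$$

**Lemma 3.5.** For $t\ge s$, we have $L_t\le2mf_t$ and $R_t\le(Q-r_t)f_t$.

*Proof.* Fix a label. If its active nodes are raw, their live marks give disjoint occurrences of one pair. There are at most $f_t$ of them.

Otherwise, let $A,B,C$ be the common core. The tokens beside a live mark have one of the four forms
$$(A,B),\qquad(AB,C),\qquad(B,C),\qquad(A,BC).$$
The first two forms tokenize the word $AB$ differently between two cuts. By isolation, they cannot both be present at time $t$. The same holds for the last two forms and the word $BC$. So at most two forms are present. Each is a single pair of symbols occurring in disjoint nodes, and the label contributes at most $2f_t$.

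For the second bound, live raw marks are distinct occurrences of letter pairs. Only $n^2-r_t$ letter pairs are unmerged, and at most $n$ of them consist of equal letters. Now apply Lemma 1.3(a). ∎

**Lemma 3.6.** For $t\ge s$,
$$L_s-L_t\le2(U_t-U_s)+(W_t-W_s),$$
$$R_s-R_t\le(U_t-U_s)+2(W_t-W_s).$$

*Proof.* Perform the replacements one at a time. Joining tokens $Y,Z$ at a cut $c$ can kill only the marks at $c$, at the left end of $Y$ and at the right end of $Z$. By Lemma 3.4, it kills at most three marks. This accounts for the letter steps.

Now suppose that $Y$ or $Z$ has length at least two. We must show that at most two marks die, and that at most one of them is raw. The second statement holds because a token of length at least two touches no live raw mark.

The first statement is clear if there is no live mark at $c$. Otherwise $c$ belongs to a core $A,B,C$, and by symmetry it lies between $A$ and $B$. Then $Y=A$, and $Z$ is $B$ or $BC$.

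- If $Z=B$, the right end of $Z$ carries the other mark of the same core. The new token $AB$ lies inside this core, so that mark is not killed.
- If $Z=BC$, a live mark at the right end of $Z$ would have a core containing $B$, $C$ and the next token of time $s$. That core would mark the cut between $B$ and $C$ a second time, contrary to Lemma 3.4.

In both cases no mark dies at the right end of $Z$. ∎

## 3.2 First 4Q Steps

The following inequality strengthens (1), since it charges utility gained after time $4Q$ at rate $9/8$ instead of $2$.

**Lemma 3.7.** Let $u=4Q$. For $u\le t\le m$,
$$\mathrm{OPT}^*\le\tfrac78U_u+\tfrac98U_t+mf_t.$$

*Proof.* Choose $s\in\{0,\dots,m\}$ to maximize $4r_s-s$, and place the marks at time $s$. Comparing with time $0$ gives $s\le4r_s<u$. Comparing with later times gives
$$r_j-r_s\le(j-s)/4\qquad(s\le j\le m).$$

Let $\chi_i=r_{i+1}-r_i$. The partial sums $\sum_{i=s}^{j-1}(\frac14-\chi_i)$ are thus nonnegative. The $f_i$ are nonnegative and nonincreasing, so summation by parts gives $\sum_{i=s}^{j-1}(\frac14-\chi_i)f_i\ge0$. That is,
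$$W_j-W_s\le\tfrac14(U_j-U_s)\qquad(s\le j\le m).\tag{4}$$

Since $u-s\ge4(Q-r_s)$, Lemma 3.5 gives
$$R_u\le(Q-r_s)f_u\le\tfrac14(u-s)f_u\le\tfrac14(U_u-U_s).$$
Combining this with Lemmas 3.5 and 3.6 and with (4), we get
$$R_s\le R_u+\tfrac32(U_u-U_s)\le\tfrac74(U_u-U_s),$$
$$L_s\le2mf_t+\tfrac94(U_t-U_s).$$
Substitute both bounds into (3). The terms in $U_s$ cancel, and division by $2$ proves the lemma. ∎

## 3.3 Latter Steps

**Theorem 3.8.** If $m\ge16n(n+1)$, then every input on $n$ letters satisfies
$$\mathrm{BPE}(S,m)\ge\tfrac12\,\mathrm{OPT}^*(S,m).$$
Consequently, $\rho(n,m)=\frac12+o(1)$ as $n\to\infty$ with $16n(n+1)\le m=o(n^3)$.

*Proof.* Let $u=4Q\le m/4$, and put
$$\Delta_t=\mathrm{OPT}^*-\tfrac78U_u-\tfrac98U_t.$$
If $\Delta_u=\mathrm{OPT}^*-2U_u\le0$, we are done. Assume $\Delta_u>0$. For $u\le t<m$, Lemma 3.7 gives
$$\Delta_{t+1}=\Delta_t-\tfrac98f_t\le\Big(1-\frac9{8m}\Big)\Delta_t.$$
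There are at least $3m/4$ such steps, and $e^{-27/32}<0.431<7/16$. Hence $\Delta_m\le\frac7{16}\Delta_u$, which reads
$$\mathrm{OPT}^*-\tfrac78U_u-\tfrac98U_m\le\tfrac7{16}\mathrm{OPT}^*-\tfrac78U_u.$$
This simplifies to $U_m\ge\frac12\mathrm{OPT}^*$. The statement about $\rho$ follows from Theorem 2.1. ∎

## 3.4 Smaller Budgets

On the class of inputs studied in [1], we can match the threshold of Theorem 2.2.

**Theorem 3.9.** If all blocks have length at most four and $m\ge2n^2$, then $\mathrm{BPE}(S,m)\ge\frac12\mathrm{OPT}^*(S,m)$.

*Proof.* Write $f=f_m$ and $r=r_m$. Each of the $m-r$ steps that are not letter steps has utility at least $f$. Their total excess over $f$ is
$$E=U_m-W_m-(m-r)f\ge0.$$
We count the nodes in three classes.

1. *Nodes of length at most three in blocks changed by BPE.* Each such block holds at most two of these nodes, and at least one replacement of a letter step. They number at most $2W_m$.
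2. *Nodes of length at most three in unchanged blocks.* Each label contributes at most $f$, by Lemma 1.3(a).
3. *Nodes of length four.* Consider those that spell a given word. If BPE has not made this word a single token, all its copies share a pair, so there are at most $f$ of them. Otherwise their number is at most the utility of the step that completed the word. That step is not a letter step, and different words have different steps.

The last two classes together contain at most $mf+E$ nodes. Therefore
$$\mathrm{OPT}^*\le2W_m+mf+E=2U_m-E-(m-2r)f\le2U_m,$$
because $r\le n^2$. ∎

For arbitrary inputs, a weaker improvement starts at about $n^2$ merges. It combines the counting idea of [2] with (1).

**Proposition 3.10.** For integers $0\le t\le Q\le m$ and every input,
$$\mathrm{BPE}(S,m)\ge\Big(\frac12-\frac{1+2(1-t/Q)^3}6\,e^{-2(1-t/m)}\Big)\mathrm{OPT}^*(S,m).$$

*Proof.* Place the marks at time $0$. All nodes are then active and raw, so $R_0=\mathrm{OPT}^*$. Let $\Gamma_i=\mathrm{OPT}^*-3U_i$. Lemmas 3.5 and 3.6, together with $U_i-W_i\ge(i-r_i)f_i$, give
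$$\Gamma_i\le R_i-2(U_i-W_i)\le(Q-i)f_i.$$
If $i<Q$ and $\Gamma_i>0$, it follows that
$$\Gamma_{i+1}\le\Big(1-\frac3{Q-i}\Big)\Gamma_i\le\Big(1-\frac1{Q-i}\Big)^3\Gamma_i.$$
Once $\Gamma_i\le0$, it stays so. The product telescopes, giving $\Gamma_t\le(1-t/Q)^3\mathrm{OPT}^*$. Equivalently,
$$\mathrm{OPT}^*-2U_t\le\tfrac13\big(1+2(1-t/Q)^3\big)\mathrm{OPT}^*.$$
By (1), we have $\mathrm{OPT}^*-2U_{i+1}\le(1-2/m)(\mathrm{OPT}^*-2U_i)$. Apply this for $t\le i<m$. ∎

For $n=256$, the choice $t=30{,}000$ gives more than $0.445$ at $m=100{,}000$. The choice $t=40{,}000$ gives more than $0.462$ at $m=200{,}000$.

# Chapter 4. Budgets Beyond n³

## 4.1 Upper Bound

We construct long words that BPE tokenizes in several different ways, depending on where the block starts. Greedy must then pay for each tokenization separately, while the optimum pays once.

**Theorem 4.1.** Fix $D\ge4$ and a power of two $V\ge1$ such that $2V$ divides $D$. If $n,m\to\infty$ with $m=o(n^D)$, then
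$$\limsup\rho(n,m)\le1-\frac2D+\frac1{V(D-1)}.$$

*Proof.*

**Construction.** Put $d=D-1$ and $q=D/(2V)$. Fix a positive multiple $p$ of $D/2$, and let $\ell=pd+D/2$ and $\Lambda=\ell+D/2$. Divide the positions $0,\dots,\Lambda-1$ into consecutive *groups* of $q$ positions.

Let $\beta=V+1$ and $G=\beta\prod_{i<\Lambda}\beta^i$. A *tagging* gives each position $i$ one of $\beta^i$ tags, and each group one of $G$ tags. The number $H$ of taggings does not depend on $n$ or $m$. Set
$$M=\lceil m^{1/D}\rceil,\qquad h=\Big\lfloor\frac m{pHM^d}\Big\rfloor,\qquad K=hHM^d.$$
Then $M,h\to\infty$, $M=o(n)$ and $hH\le M$. We take $n$ large enough that $M\ge\beta H$, $h>\max(V,pd)$ and $\Lambda HM\le n$.

We define $K$ words of length $\Lambda$, one for each choice of $x_0,\dots,x_{d-1}\in\mathbb Z_M$ and $c\in\{0,\dots,hH-1\}$. Extend the sequence by $x_{i+d}=x_i+c$ in $\mathbb Z_M$, and use tagging number $c\bmod H$. The letter at position $i$ consists of $i$, $x_i$, the tag of $i$ and the tag of its group. This uses at most $\Lambda HM\le n$ letters.

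For each word and each *offset* $o\in\{0,\dots,V-1\}$, the input has one block, consisting of positions $oq,\dots,oq+\ell-1$.

For an interval $J$ of positions that meets $g(J)$ groups, put
$$\pi(J)=M^{|J|}G^{g(J)}\prod_{i\in J}\beta^i.$$
The words have two properties.

- If $|J|\le d$, then $J$ has $\pi(J)$ spellings, each found in exactly $K/\pi(J)\ge h$ words. Indeed, the tags are uniform, and for each $c$ the values $x_i$ on $J$ are jointly uniform.
- If $|J|\ge D$, then the spelling of $J$ determines $c$, and hence the whole word.

**Behavior of BPE.** Order the intervals of lengths $2,\dots,d$ first by length, then by $g$, and then from left to right. By the choice of $M$, $G$ and $\beta$, we have $\pi(J')\ge\beta\pi(J)$ whenever $J'$ comes after $J$.

We claim that BPE runs one round for each interval $J$ in this order, merging all pairs that cover exactly $J$. Assume that at the start of the round no pair covers an earlier interval, and that the cuts of a block depend only on its offset.

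A pair covering $J$ then has utility at least $K/\pi(J)$. A pair covering a later interval $J'$ has utility at most $VK/\pi(J')<K/\pi(J)$. A pair of length at least $D$ has utility at most $V<h$. So BPE merges a pair on $J$ if there is one. This leaves the other pairs on $J$ unchanged and creates only longer pairs. Both assumptions therefore hold again after the round, which proves the claim.

Next we show that the rounds of length at most $q$ turn each group into one token. First consider a group alone, in which the leftmost shortest pair is merged repeatedly. While it has at least two tokens, their lengths have the form
$$\underbrace{2a,\dots,2a}_{i\ge0},\ \underbrace{a,\dots,a}_{j\ge1},\ b\qquad\text{with }b<2a.$$
This holds initially with $a=b=1$. The next merge joins either the first two of the $j$ tokens of length $a$, or the last two tokens of the group. In the latter case, $j=1$ or $b<a$. Each case preserves the form, with $a$ doubled when $j$ drops to $0$. In particular, the first token is always at least as long as the second-to-last token.

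Now use induction on the round length $k\le q$. Among the intervals of length $k$, those inside one group come first, and they act on every group as they would on a group alone. After them, all groups have the same token lengths and no internal pair of length at most $k$.

A pair across two groups then consists of a last token and a first token. It is at least as long as the last internal pair of a group, or it has length $2q$ if the groups are single tokens. In both cases it is longer than $k$, so it is not merged. After length $q$, each group is therefore one token.

The rounds of lengths $2q,4q,\dots,Vq$ now pair off the tokens from the left end of each block. When the rounds end, all tokens have length $Vq=D/2$. Different offsets have their cuts in different residue classes modulo $D/2$, and a pair of length $D$ determines its word. So every pair occurs only once, and
$$\mathrm{BPE}\le KV\ell\,(1-2/D)+m.$$

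**Behavior of the Optimal Solution.** The $pd$ positions $D/2,\dots,\ell-1$ belong to every block. Divide them into $p$ chunks of length $d$. Building all spellings of all chunks from left to right takes at most $pdHM^d\le K$ steps. Joining the chunks of every word takes at most $(p-1)K$ further steps.

Letters record their positions, so these merges act only where intended. They use at most $pK\le m$ steps, and $\mathrm{OPT}\ge KV(pd-1)$.

**Approximation Ratio.** Since $m\le pK(1+1/h)$, the ratio is at most
$$\frac{(pd+D/2)(1-2/D)+p(1+1/h)/V}{pd-1}.$$
Let $n,m\to\infty$, and then let $p\to\infty$. ∎

## 4.2 Lower Bound

We return to the forest of Chapter 3 and fix an integer $d\ge3$. Let $I_t$ be the number of pair occurrences at time $t$ that have length exactly $d+1$ and lie inside one root.

**Lemma 4.2.** For every $t$,
$$d\,\mathrm{OPT}^*-(d+2)U_t\le I_t+12n^df_t\qquad\text{and}\qquad I_t\le dmf_t.$$

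*Proof.* Consider a block with $N$ letters, $g$ BPE tokens and $\tau$ roots. The lengths of its $g-1$ pair occurrences sum to at most $2N-2$. Its contribution to $d\,\mathrm{OPT}^*-(d+2)U_t$ is therefore
$$(d+2)g-2N-d\tau\le\sum_{\text{pair occurrences}}(d+2-\text{length})-d(\tau-1).$$

Pairs of length at least $d+2$ contribute at most $0$, and pairs of length $d+1$ contribute $1$. At most $2(\tau-1)$ occurrences cross a boundary between roots, so the last term pays for the crossing occurrences of length $d+1$.

By isolation, there are at most $n^j$ distinct pairs of length $j$, and each occurs at most $2f_t$ times. Over all blocks, the pairs of length at most $d$ thus contribute at most
$$2f_t\sum_{j=2}^d(d+2-j)n^j\le2n^df_t\sum_{i\ge0}(i+2)2^{-i}=12n^df_t.$$
This proves the first inequality.

For the second, assign each occurrence counted by $I_t$ to the lowest node containing it. The split of that node is one of the $d$ interior boundaries of the occurrence. Once the label and this boundary are fixed, the occurrences are disjoint and spell the same word. By Lemma 1.3(a) and (c), there are at most $f_t$ of them. ∎

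**Theorem 4.3.** For every integer $d\ge3$, every $m\ge1$ and every input on $n$ letters,
$$\mathrm{BPE}(S,m)\ge\Big(\frac d{d+2}-\frac{48n^d}m\Big)\mathrm{OPT}^*(S,m).$$

*Proof.* Let $s=\lfloor m/(4d+1)\rfloor$. One replacement destroys at most three pair occurrences. For $t\ge s$, it follows that
$$\Delta_t:=I_s-3(U_t-U_s)\le I_t\le dmf_t.$$
Hence $\Delta_{t+1}\le(1-3/(dm))\Delta_t$. Since $m-s\ge4dm/(4d+1)$, we obtain $\Delta_m\le e^{-x}I_s$ with $x=12/(4d+1)$.

The standard inequality $1/(1-e^{-x})\le1/x+1/2+x/12$ now gives
$$I_s\le\frac{3(U_m-U_s)}{1-e^{-x}}\le\Big(d+\frac74+\frac3{4d+1}\Big)(U_m-U_s)\le(d+2)(U_m-U_s).$$
By Lemma 4.2 at time $s$,
$$d\,\mathrm{OPT}^*\le(d+2)U_m+12n^df_s.$$
Finally, $s+1\le m$, so $f_s\le U_m/(s+1)\le(4d+1)\mathrm{OPT}^*/m$. The theorem follows because $12(4d+1)\le48(d+2)$. ∎

## 4.3 Approximation Guarantees

**Corollary 4.4.** Fix an integer $d\ge3$, and let $n\to\infty$ with $m/n^d\to\infty$ and $m/n^{d+1}\to0$. Then
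$$\frac d{d+2}-o(1)\le\rho(n,m)\le\frac d{d+2}+\varepsilon_d+o(1),$$
where $\varepsilon_d=6d^{-3/2}$. If $d+1$ is a power of two, one may take $\varepsilon_d=4/(d(d+1)(d+2))$.

*Proof.* The lower bound is Theorem 4.3. If $d+1$ is a power of two, apply Theorem 4.1 with $D=d+1$ and $V=D/2$.

In general, choose a power of two $V$ with $\sqrt d/2<V\le\sqrt d$, and let $D$ be the least multiple of $2V$ exceeding $d$. Then $d+1\le D\le d+2V$. The bound of Theorem 4.1 exceeds $d/(d+2)$ by
$$\frac2{d+2}-\frac2D+\frac1{V(D-1)}\le\frac{4V}{d^2}+\frac1{Vd}\le6d^{-3/2}.\qquad∎$$

# Chapter 5. Conclusion and Open Questions

The constant $1/2$ conjectured in [1] is the asymptotic worst-case ratio of BPE for all budgets from $16n(n+1)$ to $o(n^3)$. Between $n^d$ and $n^{d+1}$, on large alphabets, the worst-case loss is $2/d+O(d^{-3/2})$.

Three questions remain. The first is the exact point at which the guarantee $1/2$ begins. It is $(2+o(1))n^2$ for blocks of length at most four, but for general inputs we only know that the leading coefficient lies between $2$ and $16$.

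The second is to close the gap in Corollary 4.4, starting with the interval $[3/5,2/3]$ for $d=3$.

The third is whether the coefficient $2$ in the guarantee $1-(2+o(1))/\log_nm$ of [4] is sharp on a fixed alphabet. Our construction requires $n$ to grow.

# References

[1] Thesis on the approximation factor of Byte Pair Encoding (the source manuscript; author and title are not given in the copy used). Theorems 2.1 and 3.9, and Chapter 6.

[2] L. Kozma and J. Voderholzer. Theoretical Analysis of Byte-Pair Encoding. ESA 2026. Extended version: arXiv:2411.08671.

[3] K. Baliga, A. Xie and A. Byju. Greedy BPE with Replacement Counts Achieves the Tight Approximation Ratio $(1-e^{-2})/2$. arXiv:2611.08671, 2026.

[4] K. Baliga, A. Xie and A. Byju. GreedTok Is a 0.3287-Approximation, and Greedy Tokenizers Lose Order $1/\log k$ on Fixed Alphabets. arXiv:2611.07346, 2026.

[5] V. Zouhar, C. Meister, J. L. Gastaldi, L. Du, T. Vieira, M. Sachan and R. Cotterell. A Formal Perspective on Byte-Pair Encoding. Findings of ACL, 2023.

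[6] M. Berglund and B. van der Merwe. Formalizing BPE Tokenization. arXiv:2309.08715, 2023.

[7] P. Gage. A New Algorithm for Data Compression. The C Users Journal 12(2), 1994.

[8] R. Sennrich, B. Haddow and A. Birch. Neural Machine Translation of Rare Words with Subword Units. ACL 2016.
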